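\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\fR}{\mathcal{R}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Convergence Proof for Homotopy Relaxation Training\\ of Two-Layer ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Yang, Chen and Hao for the homotopy relaxation training algorithm (HRTA). A single pointwise inequality bounds the Gram matrices of both iterations from below on a ball around the initialization, so no individual neuron has to be followed during training. This gives both exponential decay estimates, with the original rates, for every sample without parallel points under an explicit width condition. For uniform random samples we recover the whole theorem, including its original width condition and the faster rate of the second iteration, almost surely for all large sample sizes. Two examples show that these last two assertions fail if the sample size is unrestricted.
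\end{abstract}

\section{Introduction}

Wide neural networks with the rectified linear unit (ReLU) can be trained to small loss by gradient methods, even though the loss is not convex. Neural tangent kernel theory \cite{jacot,du,luo} explains this through a Gram matrix whose smallest eigenvalue controls the speed of training. Homotopy methods \cite{chen} try to gain speed by changing the model along the way. The homotopy relaxation training algorithm (HRTA) of Yang, Chen and Hao \cite{ych} changes the slope of a leaky ReLU. Their main result \cite[Theorem 2]{ych} states that the loss decays exponentially before and after the change, and that the second rate is at least as large as the first.

Their argument imports from \cite{luo} a bound on the largest initial parameter, the analysis of the first iteration, and a bound on the motion of each neuron. It then introduces an auxiliary kernel for the trained neurons and applies Bernstein's inequality again, although trained neurons are no longer independent. The rates are compared by expanding the kernels in two cases. Among proofs for a fixed activation, the simplest we know is that of Nguyen \cite{nguyen}. It uses only the output-layer Gram matrix, so it does not give the rates of \cite{ych}, which involve both layers. Closest to our approach is that of Oymak and Soltanolkotabi \cite{os}, who keep the output layer fixed. From them we take the plan of combining a path-length bound with a Jacobian estimate on a Euclidean ball. Controlling sign changes by Gaussian anti-concentration is also standard \cite{du}.

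In this paper, three observations do the work.
\begin{enumerate}
\item If a neuron $(a,\omega)$ is compared with a slab of width proportional to $|a|$, then the change of the Jacobian splits into a term linear in the displacement and a term that depends only on the initialization. This removes the bound on the largest parameter, the bound on each neuron's motion, the auxiliary kernel and the second concentration step.
\item A leaky ReLU is a combination of $y$ and $|y|$, and only $|y|$ affects the smallest eigenvalues as the sample grows. This compares the rates and gives their limiting ratio. The same dependence on the slope appears in the lower bounds of \cite{guo} and the one-dimensional spectral asymptotics of \cite{zhang}.
\item The perturbation argument depends on the sample through one number $Q$, which can be bounded by nearest-neighbour distances. For this we use a point-by-point version of the power-series argument of \cite{panigrahi} and of Song, as presented in \cite{becchetti}.
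\end{enumerate}

The statement in \cite{ych} needs a correction. (All our comments refer to the arXiv version.) Its Assumption 1 is never satisfied, so we use the non-parallelism condition that its authors propose for verifying it. Under that condition, neither the original width bound nor the comparison of rates is valid for all sample sizes and slopes. We prove both, with the original constants, for fixed dimension and slopes and all sufficiently large uniform samples. We do not give an explicit threshold for the sample size. For every sample size, we prove the two decay estimates under a different, explicit width bound.

Section~\ref{sec:hrta} recalls the algorithm, Section~\ref{sec:conv} contains the proof, and Section~\ref{sec:ex} gives the examples that force the correction.

\section{Homotopy Relaxation Training Algorithm}\label{sec:hrta}

Let $x_1,\dots,x_n\in[0,1]^d$ be sample points, and let $f$ be a target function with $|f|\le1$. For $s>0$ put
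\begin{equation}\label{split}
\sigma_s(y)=(1-s)y+s\max\{y,0\}=\Big(1-\frac s2\Big)y+\frac s2\,|y|.
\end{equation}
Fix $0<s_1<s_2$. This includes the choice $s_2=s_1+\zeta$, $\zeta>1$, of \cite{ych}. The parameter $\theta$ consists of $m$ neurons $\theta_k=(a_k,\omega_k)\in\sR\times\sR^d$. For $p=1,2$, the network and the loss are
\[
\phi_p(x;\theta)=\frac1{\sqrt m}\sum_{k=1}^m a_k\sigma_{s_p}(\omega_k\T x),
\qquad
\fR_p(\theta)=\frac1{2n}\sum_{i=1}^n\big(\phi_p(x_i;\theta)-f(x_i)\big)^2 .
\]
HRTA starts at time $t_0=0$ from $\theta(0)\sim\mathcal N(0,I)$. It follows $\dot\theta=-\nabla\fR_1(\theta)$ up to a switching time $t_1$, and $\dot\theta=-\nabla\fR_2(\theta)$ afterwards.

\begin{remark}\label{rem:flow}
Our results apply to every locally absolutely continuous trajectory that satisfies these equations for almost all $t$. Gradients are computed by the formal chain rule. The value $\sigma_s'(0)$ may be any number of modulus at most $\max\{1,|1-s|\}$, and may depend on the neuron, the sample point and the time. The chain rule then holds along the trajectory for almost all $t$, because the derivative of $\omega_k(t)\T x_i$ vanishes almost everywhere on its zero set.
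\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Our goal is Theorem~\ref{main}. Its decay estimates come from Lemma~\ref{lem:init} and Propositions~\ref{prop:descent} and~\ref{prop:ball}. Theorem~\ref{thm:rates} compares the two rates, and Proposition~\ref{prop:random} recovers the width condition of \cite{ych}.

\subsection{Preliminaries}

We use the following notation.

\textbf{1.} The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. We write $A\succeq B$ if $A-B$ is positive semidefinite.

\textbf{2.} The matrix $X$ has rows $x_i\T$, and $u_i=x_i/|x_i|$. For $n\ge2$, let $\Delta_i=\min_{j\ne i}|u_i-u_j|$ and $\Delta=\min_i\Delta_i$. Since $u_i\T u_j\ge0$, we have $\Delta_i\le\sqrt2$.

\textbf{3.} The number $\kappa=\max\{1,s_2-1\}$ bounds $|\sigma_{s_1}'|$ and $|\sigma_{s_2}'|$. For $v\in\sR^n$, let $\|v\|_*=\kappa\sum_i|v_i||x_i|$.

\textbf{4.} We write $R_0=\fR_1(\theta(0))$ and, for $\delta\in(0,1)$, $L=\log(4n^2/\delta)>1$.

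\subsection{Gradient descent kernel}

Define the feature of a neuron by
\[
\Phi_p\big((a,\omega),x\big)=\big(\sigma_{s_p}(\omega\T x),\ a\,\sigma_{s_p}'(\omega\T x)\,x\big)\in\sR^{1+d}.
\]
Let $J_p(\theta)$ be the matrix whose $i$-th column is $\nabla_\theta\phi_p(x_i;\theta)=m^{-1/2}(\Phi_p(\theta_k,x_i))_{k\le m}$. The finite-width Gram matrix is $G_p=J_p\T J_p$. Its mean at initialization is $K_p=K^{[a]}(s_p)+K^{[\omega]}(s_p)$, where, for $\omega\sim\mathcal N(0,I_d)$,
\[
K^{[a]}_{ij}(s)=\E\,\sigma_s(\omega\T x_i)\sigma_s(\omega\T x_j),\qquad
K^{[\omega]}_{ij}(s)=x_i\T x_j\,\E\,\sigma_s'(\omega\T x_i)\sigma_s'(\omega\T x_j).
\]
For $\bullet\in\{a,\omega\}$, set
\[
\lambda_\bullet(s)=\lambda_{\min}\big(K^{[\bullet]}(s)\big),\qquad
\lambda_{\bullet,p}=\lambda_\bullet(s_p),\qquad
\Lambda_p=\lambda_{a,p}+\lambda_{\omega,p}.
\]
Thus $K_p\succeq\Lambda_pI$. When \eqref{split} is inserted into the kernels, the mixed terms are odd in $\omega$ and have mean zero. Hence
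\begin{equation}\label{kernel}
K^{[\bullet]}(s)=\Big(1-\frac s2\Big)^2XX\T+\frac{s^2}4K^{[\bullet]}(2).
\end{equation}

\begin{assumption}\label{ass}
The sample points are nonzero and pairwise non-parallel.
\end{assumption}

\begin{remark}
This holds almost surely for independent uniform points when $d\ge2$. It is offered in \cite{ych} as a sufficient condition for Assumption 1 of that paper. The latter cannot hold as written: it requires the matrix with entries $\E\,\sigma_1(-\omega\T x_i)\sigma_1(\omega\T x_j)$ to be positive definite, and that matrix has zero diagonal.
\end{remark}

\begin{theorem}\label{thm:rates}
Let $x_1,x_2,\ldots\in[0,1]^d$ be an infinite sequence satisfying Assumption~\ref{ass}, and form the kernels from its first $n$ points. Then
\[
\lim_{n\to\infty}\frac{\lambda_{a,2}}{\lambda_{a,1}}
=\lim_{n\to\infty}\frac{\lambda_{\omega,2}}{\lambda_{\omega,1}}
=\Big(\frac{s_2}{s_1}\Big)^2 .
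\]
In particular, $\Lambda_2>\Lambda_1$ for all large $n$.
\end{theorem}

We first record two elementary facts. The positivity argument follows \cite{du}.

\begin{lemma}\label{lem:eig}
Under Assumption~\ref{ass}, $\lambda_a(s)$ and $\lambda_\omega(s)$ are positive for $s>0$. If $n\ge2$, then $\lambda_a(s)\le C\Delta^2$ and $\lambda_\omega(s)\le C\Delta$, where $C$ depends only on $d$ and $s$.
\end{lemma}

\begin{proof}
Let $g(\omega)=\sum_iv_i\sigma_s(\omega\T x_i)$. The two quadratic forms at $v$ are $\E g^2$ and $\E|\nabla g|^2$. If either is zero, then $\nabla g=0$ almost everywhere. The hyperplanes $x_i^\perp$ are distinct, and $\nabla g$ jumps by $sv_ix_i$ across $x_i^\perp$. So $v=0$.

Now take $i\neq j$ with $|u_i-u_j|=\Delta$. Let $v_i=1/|x_i|$ and $v_j=-1/|x_j|$, with all other entries zero. Then $|v|^2\ge2/d$ and $g=\sigma_s(\omega\T u_i)-\sigma_s(\omega\T u_j)$, so $\E g^2=\fO(\Delta^2)$. The gradient of $g$ is $\fO(1)$, and it is $\fO(\Delta)$ unless $\omega\T u_i$ and $\omega\T u_j$ differ in sign. That event has probability $\pi^{-1}\arccos(u_i\T u_j)\le\Delta/2$.
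\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The matrix $K^{[\bullet]}(2)$ is the Gram matrix, in Gaussian $L^2$, of the functions $\varphi_i(\omega)=|\omega\T x_i|$ if $\bullet=a$, and $\varphi_i(\omega)=\sgn(\omega\T x_i)x_i$ if $\bullet=\omega$. Let $\mu_n=\lambda_\bullet(2)$, with unit eigenvector $v=v^{(n)}$. Compactness of the sphere gives $\Delta\to0$, so $\mu_n\to0$ by Lemma~\ref{lem:eig}. Put
\[
g_n=\mu_n^{-1/2}\sum_{i\le n}v_i\varphi_i,\qquad b_n=\mu_n^{-1/2}X\T v .
\]
The $g_n$ are unit vectors in the span of the $\varphi_j$, and $\langle g_n,\varphi_j\rangle=\mu_n^{1/2}v_j\to0$ for each fixed $j$. Hence $g_n\to0$ weakly.

On the open positive orthant $O$, every $\omega\T x_i$ is positive. There $g_n(\omega)=\omega\T b_n$ if $\bullet=a$, and $g_n(\omega)=b_n$ if $\bullet=\omega$. Weak convergence gives $\E[\one_O\,\omega\omega\T]\,b_n\to0$ in the first case and $\PP(O)\,b_n\to0$ in the second. In both cases $b_n\to0$. By \eqref{kernel}, with $v$ as test vector for the upper bound,
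\[
\frac{s^2}4\le\frac{\lambda_\bullet(s)}{\mu_n}\le\frac{s^2}4+\Big(1-\frac s2\Big)^2|b_n|^2 .
\]
Apply this with $s=s_1$ and $s=s_2$.
\end{proof}

Assumption~\ref{ass} is in force from now on. Let $Q$ be the least number such that
\begin{equation}\label{Q}
\|v\|_*^2\le Q\,v\T K_pv\qquad(v\in\sR^n,\ p=1,2),
\end{equation}
and put $r=10^{-4}/Q$. Testing on a coordinate vector gives $Q\ge1/2$, so $r<1$. The Cauchy--Schwarz inequality gives $Q\le\kappa^2nd/\min\{\Lambda_1,\Lambda_2\}$.

\subsection{Convergence of the first iteration}

The next lemma is our only use of the randomness of $\theta(0)$.

\begin{lemma}\label{lem:init}
There is an absolute constant $C_1$ with the following property. If $m\ge C_1^2L/r^2$, then with probability at least $1-\delta$ the initial parameters satisfy, for $p=1,2$ and all $i$,
\begin{gather}
G_p(\theta(0))\succeq(1-10^{-4})K_p,\label{initG}\\
\frac1m\sum_{k=1}^ma_k^2\,\one\{|\omega_k\T u_i|\le r|a_k|\}\le4r,\label{initslab}\\
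\sqrt{R_0}\le1+C_1\kappa\sqrt{dL}.\label{initR}
\end{gather}
\end{lemma}

\begin{proof}
For a standard Gaussian neuron $\vartheta=(a,\omega)$, let $\xi_i=\omega\T u_i$. Consider the at most $4n^2$ variables
\[
\frac{\Phi_p(\vartheta,x_i)\T\Phi_p(\vartheta,x_j)}{\kappa^2|x_i||x_j|},\qquad
a^2\one\{|\xi_i|\le r|a|\},\qquad
\frac{a\,\sigma_{s_1}(\omega\T x_i)}{\kappa|x_i|}.
\]
Each is at most $a^2+\xi_i^2+\xi_j^2$ in modulus. Let $\eta=C_1\sqrt{L/m}\le r$, where $C_1^2=2/c_0$ and $c_0$ is the constant in Bernstein's inequality (Appendix~\ref{app}). Except with probability $8n^2e^{-2L}\le\delta$, all their averages over the $m$ neurons are within $\eta$ of their means.

The first family gives $|v\T(G_p(\theta(0))-K_p)v|\le r\|v\|_*^2$, and \eqref{initG} follows from \eqref{Q}. The second has mean at most $r\sqrt{2/\pi}\,\E|a|^3=4r/\pi$, which gives \eqref{initslab}. The third has mean zero, so $|\phi_1(x_i;\theta(0))|\le C_1\kappa\sqrt{dL}$, which gives \eqref{initR}.
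\end{proof}

As in \cite{ych}, define exit times along the flow of the $p$-th iteration by
\[
t_p^*=\inf\Big\{t\ge t_{p-1}:\ \|G_p(\theta(t))-G_p(\theta(t_{p-1}))\|_F>\tfrac14\Lambda_p\Big\}.
\]
(For $p=1$, the first display of this neighbourhood in \cite{ych} has a misprinted index. We use the version given after Theorem 2 there.) In \cite{ych} the switch occurs at $t_1=t_1^*$. We allow any $t_1\le t_1^*$, which may depend on the trajectory. If $t_1=\infty$, there is no second iteration.

The following is the classical Polyak--{\L}ojasiewicz argument \cite{polyak,os}. It serves both iterations.

\begin{proposition}\label{prop:descent}
Suppose that $G_p(\theta(t_{p-1}))\succeq\frac34\Lambda_pI$. Then along the $p$-th flow, for finite $t\in[t_{p-1},t_p^*]$,
\[
\fR_p(\theta(t))\le\fR_p(\theta(t_{p-1}))\,e^{-(t-t_{p-1})\Lambda_p/n},\qquad
|\theta(t)-\theta(t_{p-1})|^2\le\frac{4n\,\fR_p(\theta(t_{p-1}))}{\Lambda_p}.
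\]
\end{proposition}

\begin{proof}
Before $t_p^*$ we have $G_p\succeq\frac12\Lambda_pI$. The residual vector $\varepsilon=(\phi_p(x_i;\theta)-f(x_i))_i$ satisfies $|\varepsilon|^2=2n\fR_p$ and $\dot\theta=-J_p\varepsilon/n$. So, almost everywhere,
\[
-\frac{\mathrm d}{\mathrm dt}\fR_p=|\dot\theta|^2=\frac{\varepsilon\T G_p\varepsilon}{n^2}\ge\frac{\Lambda_p}n\fR_p .
\]
This gives the first bound. While $\fR_p>0$, it also gives
\[
-\frac{\mathrm d}{\mathrm dt}\sqrt{\fR_p}=\frac{|\dot\theta|^2}{2\sqrt{\fR_p}}\ge\frac12\sqrt{\frac{\Lambda_p}n}\,|\dot\theta| .
\]
Integration gives the second bound, since the flow stops if $\fR_p$ reaches zero.
\end{proof}

\subsection{Convergence of the second iteration}

To use Proposition~\ref{prop:descent} again, we need a lower bound for $G_2(\theta(t_1))$. We prove one on a whole ball, so it does not matter how training reaches $\theta(t_1)$.

\begin{proposition}\label{prop:ball}
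Suppose that \eqref{initG} and \eqref{initslab} hold. Then $G_p(\tilde\theta)\succeq\frac34K_p$ for $p=1,2$ and every $\tilde\theta$ with $|\tilde\theta-\theta(0)|^2\le mr^3$.
\end{proposition}

\begin{proof}
Move a neuron from $\vartheta=(a,\omega)$ to $\tilde\vartheta=(\tilde a,\tilde\omega)$, and let $\rho=|\tilde\vartheta-\vartheta|$. With $\sigma=\sigma_{s_p}$, its feature at $x_i$ changes by
\[
\Big(\sigma(\tilde\omega\T x_i)-\sigma(\omega\T x_i),\ (\tilde a-a)\sigma'(\tilde\omega\T x_i)x_i\Big)
+\Big(0,\ a\big[\sigma'(\tilde\omega\T x_i)-\sigma'(\omega\T x_i)\big]x_i\Big).
\]
The first vector has norm at most $\kappa|x_i|\rho$. The second has norm at most $2\kappa|x_i||a|$, and it vanishes unless $|\omega\T u_i|\le\rho$. Now either $\rho\le r|a|$ or $|a|<\rho/r$. In both cases,
\begin{equation}\label{key}
|\Phi_p(\tilde\vartheta,x_i)-\Phi_p(\vartheta,x_i)|
\le\kappa|x_i|\Big(\frac{3\rho}r+2|a|\,\one\{|\omega\T u_i|\le r|a|\}\Big).
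\end{equation}
Take the root mean square of \eqref{key} over the neurons. By \eqref{initslab}, the $i$-th column of $J_p(\tilde\theta)-J_p(\theta(0))$ has norm at most
\[
\kappa|x_i|\Big(\frac{3|\tilde\theta-\theta(0)|}{r\sqrt m}+4\sqrt r\Big)\le7\sqrt r\,\kappa|x_i| .
\]
By \eqref{initG} and \eqref{Q}, every $v\in\sR^n$ therefore satisfies
\[
|J_p(\tilde\theta)v|\ge|J_p(\theta(0))v|-7\sqrt r\,\|v\|_*\ge(0.99-0.07)\sqrt{v\T K_pv}.
\]
Since $0.92^2>3/4$, the claim follows.
\end{proof}

\subsection{Convergence of HRTA}

The width conditions below contain the random number $R_0$, as in \cite{ych}. We therefore state the result as an implication that holds with high probability.

\begin{theorem}\label{main}
Fix $0<s_1<s_2$, and consider the estimates
\begin{equation}\label{decay}
\begin{cases}
\fR_1(\theta(t))\le\fR_1(\theta(0))\exp\big(-\frac tn\Lambda_1\big),&t\in[0,t_1],\\[3pt]
\fR_2(\theta(t))\le\fR_2(\theta(t_1))\exp\big(-\frac{t-t_1}n\Lambda_2\big),&t\in[t_1,t_2^*],
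\end{cases}
\end{equation}
for all switching times $t_1\le t_1^*$.

\textup{(i)} There is an absolute constant $C_*$ with the following property. For every sample satisfying Assumption~\ref{ass}, every $m$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\theta(0)$, the condition
\begin{equation}\label{W1}
m\ge C_*\max\Big\{Q^2\log\frac{4n^2}\delta,\ \frac{Q^3nR_0}{\Lambda_1}\Big\}
\end{equation}
implies \eqref{decay}. Here $Q\le\kappa^2nd/\min\{\Lambda_1,\Lambda_2\}$.

\textup{(ii)} Let $d\ge2$, let $x_1,x_2,\dots$ be independent and uniform on $[0,1]^d$, and fix constants $C_0,C_{\psi,d}>0$. Almost surely there is an $n_0$ such that the following holds for all $n\ge n_0$, all $f$, $m$, $\delta$, and all $0<\lambda\le\max\{\Lambda_1,\Lambda_2\}$. With probability at least $1-\delta$ over $\theta(0)$, the condition
\begin{equation}\label{W2}
m\ge\max\Big\{\frac{16n^2d^2C_{\psi,d}}{C_0\lambda^2}\log\frac{4n^2}\delta,\
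\frac{256\sqrt2\,n^4d\sqrt{R_0}}{\Lambda_1\min\{\lambda_{a,2},\lambda_{\omega,2}\}}\log\frac{4m(d+1)}\delta\Big\}
\end{equation}
implies \eqref{decay}. Moreover $\Lambda_2>\Lambda_1$, so the second bound in \eqref{decay} is at most $\fR_2(\theta(t_1))\exp(-\frac{t-t_1}n\Lambda_1)$.
\end{theorem}

\begin{remark}
Condition \eqref{W2} is the one in \cite[Theorem 2]{ych}, where $C_0$ is a Bernstein constant and $C_{\psi,d}=\|\chi^2(d)\|_{\psi_1}$. The symbol $\lambda$ is not defined there. The natural reading is $\lambda=\min\{\lambda_{a,1},\lambda_{\omega,1}\}$, and part (ii) also covers every choice among $\lambda_{a,p}$, $\lambda_{\omega,p}$ and $\Lambda_p$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Take $C_*=\max\{10^8C_1^2,\,4\cdot10^{12}\}$. We may assume $m\ge C_*Q^2L$, so Lemma~\ref{lem:init} applies, and we work on its event. By \eqref{initG}, Proposition~\ref{prop:descent} gives the first line of \eqref{decay}. If $t_1<\infty$ and \eqref{W1} holds, it also gives
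\[
|\theta(t_1)-\theta(0)|^2\le4nR_0/\Lambda_1\le mr^3 .
\]
Proposition~\ref{prop:ball} yields $G_2(\theta(t_1))\succeq\frac34\Lambda_2I$, and Proposition~\ref{prop:descent} gives the second line.
\end{proof}

For part (ii) it remains to compare \eqref{W1} with \eqref{W2}. This needs one estimate on the sample.

\begin{proposition}\label{prop:random}
For independent uniform points with $d\ge2$, almost surely $Q\Lambda_p=o(n)$ and $Q^3\lambda_{a,p}=o(n^3)$ for $p=1,2$.
\end{proposition}

\begin{proof}
Let $q=d-1$. By Lemma~\ref{lem:eig}, it suffices to show that almost surely
\[
\Delta=\fO(n^{-1.9/q}),\qquad Q=\fO(n^{1+1.2/q}).
\]
Indeed, the two products are then $\fO(n^{1-0.7/q})$ and $\fO(n^{3-0.2/q})$.

\emph{Distances.} Cut the sphere into $N\le n^{1.9}$ cells of diameter $\fO(n^{-1.9/q})$. By the birthday bound, in which equiprobable cells are the worst case, $u_1,\dots,u_n$ lie in distinct cells with probability at most $e^{-n(n-1)/(2N)}$. The Borel--Cantelli lemma gives the bound on $\Delta$.

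Next let $H_n=\sum_{i\le n}\Delta_i^{-1}$. The $u_i$ have a bounded density on the sphere, so $\PP(\Delta_i\le t)=\fO(nt^q)$. For fixed $0<\gamma<1$ this gives $\E\Delta_i^{-\gamma}=\fO(n^{\gamma/q})$. Since $H_n^\gamma\le\sum_i\Delta_i^{-\gamma}$, Markov's inequality gives
\[
\PP\big(H_n>n^{1+1.1/q}\big)=\fO\big(n^{1-\gamma(1+0.1/q)}\big).
\]
For $\gamma$ close to $1$ this is summable along powers of two. As $H_n$ increases with $n$, almost surely $H_n=\fO(n^{1+1.1/q})$.

\emph{From distances to $Q$.} Put $z_i=v_i|x_i|$. The sign-change probability used in Lemma~\ref{lem:eig} shows that $K^{[\omega]}_{ij}(2)=|x_i||x_j|\,h(u_i\T u_j)$, where $h(t)=\frac2\pi t\arcsin t$. By the Taylor series of $\arcsin$, we have $h(t)=\sum_{k\ge1}h_kt^{2k}$ with $\sum_kh_k=1$ and $h_k\ge ck^{-3/2}$. Here and below $c$ denotes a positive absolute constant.

Let $I_k=\{i:k\Delta_i^2\ge3\log n\}$. If $i\ne j$ and one of them is in $I_k$, then
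\[
(u_i\T u_j)^{2k}\le e^{-k|u_i-u_j|^2}\le n^{-3}.
\]
The matrix $((u_i\T u_j)^{2k})_{i,j\notin I_k}$ is a Gram matrix of tensor powers, so it is positive semidefinite. Hence
\[
\sum_{i,j}z_iz_j(u_i\T u_j)^{2k}\ge\sum_{i\in I_k}z_i^2-n^{-3}\|z\|_1^2 .
\]
Multiply by $h_k$ and sum, using $\sum_{k\ge y}h_k\ge cy^{-1/2}$ for $y=3\log n/\Delta_i^2\ge1$. With the Cauchy--Schwarz inequality, this gives
\[
v\T K^{[\omega]}(2)v\ge\frac c{\sqrt{\log n}}\sum_i\Delta_iz_i^2-\frac{\|z\|_1^2}{n^3}
\ge\Big(\frac c{H_n\sqrt{\log n}}-\frac1{n^3}\Big)\|z\|_1^2 .
\]
Here $H_n\sqrt{\log n}=\fO(n^{1+1.2/q})=o(n^3)$. Since $\|v\|_*=\kappa\|z\|_1$, and $K_p\succeq\frac14s_1^2K^{[\omega]}(2)$ by \eqref{kernel}, the bound on $Q$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Fix a sequence for which Assumption~\ref{ass} and Proposition~\ref{prop:random} hold. Theorem~\ref{thm:rates} gives $\Lambda_2>\Lambda_1$ for large $n$.

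We have $Q\Lambda_p=o(n)$ and $\Lambda_p\to0$. So for large $n$, the first entry of \eqref{W2} is at least $\max\{C_*Q^2L,n^2\}$. We may assume that $m$ is at least this entry. Then Lemma~\ref{lem:init} applies, and $1<L\le\ell:=\log(4m(d+1)/\delta)$. On the event of that lemma, \eqref{initR} gives $\sqrt{R_0}\le(1+C_1\kappa\sqrt d)\,\ell$. Thus
\[
C_*\frac{Q^3nR_0}{\Lambda_1}\le
\Big[C_*(1+C_1\kappa\sqrt d)\,\frac{Q^3\lambda_{a,2}}{n^3}\Big]\,
\frac{n^4\sqrt{R_0}\,\ell}{\Lambda_1\lambda_{a,2}} .
\]
The bracket tends to zero, and the last fraction is at most the second entry of \eqref{W2}. So for large $n$, on this event, \eqref{W2} implies \eqref{W1}. Part (i) was proved on the same event, so \eqref{decay} follows. None of the thresholds on $n$ depends on $f$, $m$, $\delta$ or $\lambda$.
\end{proof}

\section{Examples for the Homotopy Relaxation Training Algorithm}\label{sec:ex}

The restriction $n\ge n_0$ cannot be removed from either assertion of Theorem~\ref{main}(ii). Both examples have $s_2-s_1>1$, as required in \cite{ych}.

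\begin{example}[The second rate can be smaller]
Let $n\le d$, and let the $x_i$ be distinct coordinate vectors. Then $XX\T=I$, and both matrices $K^{[\bullet]}(2)$ have unit diagonal. By \eqref{kernel},
\[
2(1-s_p/2)^2\le\Lambda_p\le2(1-s_p/2)^2+s_p^2/2 .
\]
For $s_1=0.1$ and $s_2=1.2$, we get $\Lambda_1>1.8$ and $\Lambda_2\le1.04$. By continuity, $\Lambda_2<\Lambda_1$ on a set of samples of positive probability. This also contradicts the monotonicity in \cite[Theorem 1]{ych}, when read under Assumption~\ref{ass}.
\end{example}

\begin{example}[Condition \eqref{W2} can be insufficient]
Fix any sample satisfying Assumption~\ref{ass}. Take $m=1$, $\delta<2^{-d}$, $s_2=s_1+2$ and $\lambda=\min\{\lambda_{a,1},\lambda_{\omega,1}\}$, and let $s_1\to\infty$. By \eqref{kernel}, all four eigenvalues $\lambda_{\bullet,p}$ tend to infinity.

With probability $2^{-d}$, all coordinates of $\omega_1(0)$ are positive and $R_0>0$. Near such an initialization, $\fR_1$ and $G_1$ are smooth and independent of $s_1$. Hence $t_1^*>0$, and the right side of \eqref{W2} tends to zero. The first line of \eqref{decay}, with $t_1=t_1^*$, would force $|\nabla\fR_1(\theta(0))|^2\ge\Lambda_1R_0/n$, which fails for large $s_1$. So for large $s_1$, with probability greater than $\delta$, condition \eqref{W2} holds and \eqref{decay} fails.
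\end{example}

\section{Conclusion}

The decay estimates for HRTA follow from one concentration step, the length bound for gradient flow, and the pointwise inequality \eqref{key}. For large uniform samples the width condition of \cite{ych} suffices, and changing the homotopy parameter from $s_1$ to $s_2$ multiplies the guaranteed rate by a factor tending to $(s_2/s_1)^2$. An explicit value of $n_0$ would require a quantitative form of Theorem~\ref{thm:rates}, which we leave open.

\appendix
\section{Sub-exponential Bernstein Inequality}\label{app}

The sub-exponential norm is $\|Y\|_{\psi_1}=\inf\{t>0:\E e^{|Y|/t}\le2\}$. The square of a standard Gaussian has norm $8/3$. So a variable whose modulus is bounded by a sum of three such squares, independent or not, has norm at most $8$. We use the following case of Bernstein's inequality \cite[Section 2.8]{vershynin}.

\begin{proposition}
There is an absolute constant $c_0>0$ such that, for independent copies $Y_1,\dots,Y_m$ of a variable $Y$ with $\|Y\|_{\psi_1}\le8$ and for $0<\eta\le1$,
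\[
\PP\Big(\Big|\frac1m\sum_{k=1}^mY_k-\E Y\Big|>\eta\Big)\le2e^{-c_0m\eta^2}.
\]
\end{proposition}

\end{document}
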